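# Computing Leave-One-Out Cross-Validation for $k$-NN without Reading All the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many of the $n$ training pairs must be read to compute, to within $\varepsilon$, the leave-one-out cross-validation (LOOCV) score of $k$-nearest neighbours ($k$-NN) regression. The data set is arbitrary, with bounded outputs and no distance ties. When the dimension is at most a small multiple of $\log(n/k)$, the answer is, up to absolute constants,
$$
n\cdot\min\left\{1,\ \frac{\min\{1/(k\varepsilon^2),\ k+\log(1/\varepsilon)\}}{\log(en/k)}\right\}.
$$
For majority-vote classification the same formula holds without the term $1/(k\varepsilon^2)$. At fixed accuracy, the cost is therefore sublinear for every $k$ in regression, and exactly for $k=o(\log n)$ in classification. When the dimension exceeds a large multiple of $\log(n/k)$, the denominator disappears. In fixed dimension, one subsample of size $O(n/(\varepsilon\log n))$ gives the regression scores of all $k$ and all Mahalanobis distances simultaneously.

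## 1 Introduction

$k$-NN regression (Stone, 1977) predicts an output by averaging the outputs of the $k$ closest training inputs, and $k$-NN classification takes their majority vote. Both depend on the choice of $k$ and of the distance. LOOCV is a common way to make this choice, and its use for $k$ has theoretical support (Li, 1984; Azadkia, 2019).

The cost of cross-validation has therefore received attention. Closed formulas are available for leave-$p$-out scores (see Celisse and Mary-Huard, 2018). Kanagawa (2024) reduced LOOCV for $k$-NN regression to a single fit: the score equals $(k+1)^2/k^2$ times the training error of $(k+1)$-NN. That paper also proposed optimising the score over the distance function. These methods read the entire data set, which may seem unavoidable. A random fraction $p$ of the data contains the true nearest neighbour of only a fraction $p$ of its own points.

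This paper shows that *a vanishing fraction of the data suffices, and determines that fraction up to constants as a function of $n$, $k$ and $\varepsilon$* (Theorem 1). No smoothness or sampling model is assumed. The upper bounds use one random subsample, while the lower bounds hold for all adaptive algorithms. The starting point is the observation behind Kanagawa's identity, that deleting a point shifts neighbour ranks by one. Deleting most points shifts the ranks randomly, and we find how accurately this can be undone.

The closest work on $k$-NN is that of Blum and Hu (2018). They estimate the squared-error risk from $O(\varepsilon^{-2})$ outputs when all inputs are available for free. For passive estimation of the 1-NN error, they note a lower bound of order $\sqrt{n/\log n}$. We charge for inputs as well as outputs.

Logarithmic savings are known from the estimation of unseen species and related quantities (Good and Toulmin, 1956; Valiant and Valiant, 2011; Orlitsky et al., 2016). For $k=1$, our formula has the order found by Wu and Yang (2018) for counting distinct elements. For large $k$, it has the order found by Valiant and Valiant (2011) for $L_1$ distance on $n/k$ symbols. We borrow signed linear estimators and the two-prior method from this literature. There the data fall into disjoint classes, whereas neighbourhoods overlap and their true ranks are not observed. Complex analysis has been used to invert erasures and deletions by Polyanskiy et al. (2017), De et al. (2017) and Nazarov and Peres (2017). Our main tool for obtaining the dependence on $k$ is a branching process evaluated at complex times, which supplies both an estimator and the hard data sets.

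Section 2 gives the setting and the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the selection of $k$ and the distance, Section 6 discusses the assumptions, and Section 7 concludes.

## 2 $k$-NN, LOOCV and the Cost of Computing It

### 2.1 LOOCV Scores

Let $D_n=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be a fixed data set with inputs in a metric space $(\mathcal X,d_{\mathcal X})$, and write $[n]=\{1,\dots,n\}$. We use the tie-breaking condition of Kanagawa (2024).

**Assumption 1.** For each $\ell\in[n]$, the $n$ distances $d_{\mathcal X}(x_\ell,x_i)$, $i\in[n]$, are distinct.

For $1\le k<n$, let $J_k(\ell)$ index the $k$ nearest neighbours of $x_\ell$ among the other inputs. A *local score* is a quantity
$$
\mathrm{LOOCV}(k,D_n)=\frac1n\sum_{\ell=1}^nF(\ell,J_k(\ell)),
$$
where $F(\ell,J)\in[0,1]$ is a known function of the pairs indexed by $\ell$ and $J$. There are two main cases.

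- **Regression.** The outputs lie in a Euclidean space, at mutual distances at most 1, and $F(\ell,J)=\|y_\ell-k^{-1}\sum_{j\in J}y_j\|^2$.
- **Classification.** The outputs lie in $\{0,1\}$, the prediction is 1 when $\sum_{j\in J}y_j>k/2$, and $F$ indicates a wrong prediction.

### 2.2 The Number of Pairs That Must Be Read

An algorithm knows $n,k,\varepsilon$ and the space $\mathcal X$. It may read $(x_i,y_i)$ at indices $i$ chosen randomly and adaptively. Let $Q$ be the least $q$ such that some algorithm reading at most $q$ pairs returns the score to within $\varepsilon$, with probability at least $2/3$, on every data set satisfying Assumption 1. Put
$$
R=\frac nk,\qquad
h=\begin{cases}\min\{1/(k\varepsilon^2),\ k+\log(1/\varepsilon)\}&\text{for regression},\\ k+\log(1/\varepsilon)&\text{for classification}.\end{cases}
$$
Throughout, $c$ and $C$ are positive absolute constants that may change between appearances, and $\asymp$ means equality up to such constants.

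**Theorem 1.** There is an absolute constant $\varepsilon_0>0$ such that the following hold for regression and classification, for all $1\le k<n$ and $0<\varepsilon\le\varepsilon_0$.

(a) If $\mathcal X=\mathbb R^d$ with any norm and $1\le d\le1+\frac1{10}\log R$, then
$$Q\asymp n\min\{1,\ h/\log(eR)\}.$$
The upper bound with $h=k+\log(1/\varepsilon)$ holds for every local score.

(b) If $\mathcal X$ is Euclidean of dimension $d\ge C\log(eR)$, then
$$Q\asymp n\min\{1,h\}.$$
This upper bound holds in every metric space.

## 3 Sublinear Computation of LOOCV

A *$p$-subsample* $S\subset[n]$ contains each index independently with probability $p$.

### 3.1 Rescaling $k$

The natural first attempt is to run $kp$-NN on the subsample. This proves the upper bound in Theorem 1(b), which is trivial when $h\ge1$.

**Lemma 1.** For regression in any metric space, $Q\le Cn/(k\varepsilon^2)$.

*Proof.* Let $r=\lceil900/\varepsilon^2\rceil$. We may assume $r\le k$, since otherwise we can read everything. Take $p=r/k$. Let $\rho_\ell$ be $1/r$ times the sum of $y_\ell-y_j$ over the $r$ nearest neighbours of $x_\ell$ in $S\setminus\{\ell\}$, or over all of them if there are fewer.

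The corresponding quantity with the sum over $S\cap J_k(\ell)$ is unbiased for the leave-one-out residual and has variance at most $1/r$. The two sums differ in at most $|I-r|$ terms, where $I=|S\cap J_k(\ell)|$, and $\mathbb E|I-r|\le\sqrt r$. Hence $\mathbb E\,\big|\|\rho_\ell\|^2-F(\ell,J_k(\ell))\big|\le4/\sqrt r$.

The average of $\|\rho_\ell\|^2$ over $r$ independent uniform indices $\ell$ thus has expected error at most $5/\sqrt r\le\varepsilon/6$. It uses at most $2np$ reads on average. Stop after $12np$ reads and apply Markov's inequality twice. ∎

### 3.2 Three Tools

In the rest of this section $\mathcal X$ is a $d$-dimensional normed space and $\gamma=5^d$.

**Stone's lemma.** *In any subset of the data, a point $x_j$ is among the $r$ nearest neighbours of at most $\gamma r$ others.* We recall the argument of Stone (1977). Cover the unit sphere by $\gamma$ sets of diameter at most 1, and consider the cones they span at $x_j$. If $x_i,x_\ell$ lie in one cone and $\|x_i-x_j\|\le\|x_\ell-x_j\|$, the triangle inequality and Assumption 1 give $\|x_\ell-x_i\|<\|x_\ell-x_j\|$. So each cone contributes at most $r$ points.

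**Concentration.** Say that a function $\Phi$ of a $p$-subsample has *sensitivity* $\Lambda\ge1$ if adding one index changes it by at most $\Lambda/(np)$. Its Doob martingale then has increments bounded by $b=\Lambda/(np)$, and conditional variances summing to at most $V=npb^2$. Freedman's (1975) tail bound $2\exp(-t^2/(2V+2bt/3))$ gives
$$
\Pr(|\Phi-\mathbb E\Phi|\ge t)\le2\exp\big(-npt^2/(3\Lambda^2)\big),\qquad0<t\le1.\tag{1}
$$

**A kernel.** Let $\xi$ be 1 plus the average of $a\ge2$ independent uniform variables on $[0,1]$. For $T>0$ define
$$
K_T(\tau)=\frac{\mathbb Ee^{T\tau\xi}}{\tau}=\frac{e^{T\tau}}{\tau}\left(\frac{e^{T\tau/a}-1}{T\tau/a}\right)^a .
$$
Its only singularity is a simple pole at 0 with residue 1, and
$$
|K_T(\tau)|\le\frac{\max\{e^{T\Re\tau},e^{2T\Re\tau}\}}{|\tau|}\left(\frac{2a}{T|\tau|}\right)^a.\tag{2}
$$
Write $\int_{(\alpha)}$ for $\frac1{2\pi i}\int_{\alpha-i\infty}^{\alpha+i\infty}d\tau$. Laplace inversion gives
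$$
\int_{(\alpha)}K_T(\tau)e^{-\tau t}=\Pr(T\xi>t),\qquad\alpha>0.\tag{3}
$$
In each contour shift below, the kernel multiplies a function that is bounded and analytic in the strip, so (2) justifies the shift. All estimators and weights defined by such integrals are real, by conjugate symmetry.

### 3.3 Arbitrary Local Scores

For $\ell\in S$ and a $k$-element set $J\subset S\setminus\{\ell\}$, let $m_S(\ell,J)$ count the points of $S\setminus(J\cup\{\ell\})$ that are closer to $x_\ell$ than the farthest member of $J$. This is a conflict count in the sense of Clarkson and Shor (1989). Define the polynomial
$$
G_v(S)=\sum_{\ell\in S}\sum_JF(\ell,J)\,v^{m_S(\ell,J)}.
$$
Then
$$
G_0([n])=n\,\mathrm{LOOCV}(k,D_n),\qquad\mathbb EG_w(S)=p^{k+1}G_{1-p+pw}([n]).
$$
The subsample therefore describes $G_v([n])$ near $v=1$, and we need its value at $v=0$. We continue it there by a Carleman-type integral.

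**Lemma 2.** Let $T\ge16(k+2)$, $0<p\le1$ and $L=T/p$. Every local score has an estimator based on a $p$-subsample with bias at most $C7^ke^{-T/4}$ and sensitivity $C\gamma e^{2L}$.

*Proof.* Take $a=2k+4$, so that the last factor in (2) is at most $(4|\tau|)^{-2k-4}$. Put
$$v=\frac{\tau}{1+\tau},\qquad w=1-\frac1{p(1+\tau)},$$
so that $1-p+pw=v$. The estimator is
$$
\Phi=\frac1{np^{k+1}}\int_{(1/p)}K_T(\tau)\,G_w(S).
$$

*Bias.* Take expectations and move the contour across the pole at 0:
$$
\mathbb E\Phi=\mathrm{LOOCV}(k,D_n)+\frac1n\int_{(-1/4)}K_T(\tau)\,G_v([n]).
$$
For each $\ell$, at most $\binom{m+k-1}{k-1}$ sets $J$ have conflict count $m$. Thus $|G_v([n])|\le n(1-|v|)^{-k}$. On the new contour,
$$1-|v|\ge\frac{1+2\Re\tau}{2|1+\tau|^2}\ge\frac1{100|\tau|^2}.$$
By (2), the bias is at most $C(100/16)^ke^{-T/4}$.

*Sensitivity.* On $\Re\tau=1/p$, with $\sigma=p(1+\tau)$, we have
$$1-|w|\ge\frac{2\Re\sigma-1}{2|\sigma|^2}\ge\frac1{8|p\tau|^2}.$$
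Add an index $j$ to $S$, and let $r_\ell$ be its rank among the neighbours of $x_\ell$. The farthest member of a set with conflict count $m$ has rank $m+k$. So terms with $m+k<r_\ell$ are unaffected. Bounding all other terms before and after the addition, and using Stone's lemma, we see that $G_w$ changes by at most
$$
(1-|w|)^{-k}+2\gamma\sum_{m\ge0}(m+k)\binom{m+k-1}{k-1}|w|^m\le3\gamma k(1-|w|)^{-k-1}.
$$
Multiplied by $p^{-k}$, this is at most $3\gamma k\,8^{k+1}|\tau|^{2k+2}$. Since $|K_T(\tau)|\le e^{2L}16^{-k-2}|\tau|^{-2k-5}$ on this contour, integration gives the claim. ∎

### 3.4 Regression with Large $k$

In regression, a small relative change of $k$ hardly changes the score. It therefore suffices to estimate a signed mixture of scores concentrated near $k$. We build this mixture from the critical linear birth-and-death process (Karlin and McGregor, 1958).

For $\Re\tau>0$ and $k\ge0$, define $f_\tau$ and $\pi_{k,\tau}$ by
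$$
\frac1{1-f_\tau(s)}=\frac1{1-s}+\tau,\qquad f_\tau(s)^k=\sum_{m\ge0}\pi_{k,\tau}(m)s^m .
$$
The function $f_\tau$ is analytic near the closed unit disc and maps that disc into itself. Hence $|\pi_{k,\tau}(m)|\le1$. For real $\tau$, it generates the law with mass $\tau/(1+\tau)$ at 0 and mass $\tau^{m-1}/(1+\tau)^{m+1}$ at $m\ge1$, whose $j$th factorial moment is $j!\,\tau^{j-1}$. In that case $\pi_{k,\tau}$ is a probability law with mean $k$ and variance $2k\tau$.

Complex times are dominated by real ones, uniformly in $k$.

**Lemma 3.** Let $\Re\tau>0$ and $\tau^*=|\tau|^2/\Re\tau$. For all $k,m\ge0$,
$$|\pi_{k,\tau}(m)|\le(|\tau|/\Re\tau)^2\,\pi_{k,\tau^*}(m).$$

*Proof.* Put $X=1-ws$ and $Y=(1-w)(1-s)$. We first show that, for $\rho\ge0$, the power series $X^{-1}e^{-\rho Y/X}$ has non-negative coefficients. (They are the squared matrix elements of the displacement operator; see Cahill and Glauber, 1969.)

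Write $\exp(xy+\sqrt\rho\,(x-y))=\sum c_{im}x^iy^m$. Let $x,y$ be independent standard complex Gaussians and let $0<w,s<1$. Orthogonality of monomials, followed by integration in $x$ and then in $y$, gives
$$
\sum_{i,m}c_{im}^2\,i!\,m!\,w^is^m
=\mathbb E\left|e^{\sqrt{ws}\,xy+\sqrt{\rho w}\,x-\sqrt{\rho s}\,y}\right|^2
=\frac{e^{\rho w+\rho s(1-w)^2/X}}{X}=e^\rho\,\frac{e^{-\rho Y/X}}X .
$$
This proves non-negativity.

Let $H_\tau(i,m)$ be the coefficient of $w^is^m$ in $(X+\tau Y)^{-1}$. For small $w,s$,
$$
\frac1{X+\tau Y}=\int_0^\infty\frac{e^{-\rho/\tau}}\tau\,\frac{e^{-\rho Y/X}}X\,d\rho .
$$
As $\Re(1/\tau)=1/\tau^*$, it follows that $|H_\tau|\le(|\tau|/\Re\tau)H_{\tau^*}$. Next,
$$
X+\tau Y=(1+\tau(1-s))(1-wf_\tau(s)),\tag{4}
$$
so $\partial_s(1-wf_\tau(s))^{-1}=w(X+\tau Y)^{-2}$. Thus $m\,\pi_{k,\tau}(m)=(H_\tau*H_\tau)(k-1,m-1)$, which proves the lemma for $k,m\ge1$. For $m=0$, use $\pi_{k,\tau}(0)=(1+1/\tau)^{-k}$ and $|1+1/\tau|\ge1+1/\tau^*$. The case $k=0$ is trivial. ∎

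From now on the kernel has order $a=6$. Define the signed measure
$$
\nu_{k,T}(m)=\int_{(\alpha)}K_T(\tau)\,\pi_{k,\tau}(m),
$$
which does not depend on $\alpha>0$. For $\alpha=1/T$ we have $|K_T(\tau)|\le C|\tau|^{-1}|T\tau|^{-6}$, $|\tau|/\Re\tau=|T\tau|$ and $\tau^*=|T\tau|^2/T$. Lemma 3 gives
$$
\sum_m|\nu_{k,T}(m)|\le C,\qquad\sum_m|\nu_{k,T}(m)|\,m\le Ck,\qquad\sum_m|\nu_{k,T}(m)|(m-k)^2\le\frac{Ck}T.\tag{5}
$$
By (3) with $t=0$, the measure has total mass 1 and mean $k$.

**Lemma 4.** Let $kT\ge1$, $0<p\le1$ and $L=T/p\ge1$. The regression score has an estimator based on a $p$-subsample with bias at most $C/\sqrt{kT}$ and sensitivity $C\gamma e^{5L}$.

*Proof.* For $\ell\in S$, let $\delta_{\ell m}$ be $y_\ell$ minus the output of its $m$th nearest neighbour in $S\setminus\{\ell\}$, or 0 if there is none. Put
$$
V_r(S)=\sum_{\ell\in S}\sum_{m\le r}\|\delta_{\ell m}\|^2,\qquad
U_r(S)=2\sum_{\ell\in S}\ \sum_{m<m'\le r+1}\langle\delta_{\ell m},\delta_{\ell m'}\rangle .
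$$
We omit the argument when $S=[n]$. Then $V_0=U_0=0$ and $nk^2\,\mathrm{LOOCV}(k,D_n)=V_k+U_{k-1}$.

Let $N_r$ be the time of the $r$th success in Bernoulli($p$) trials. A term of full-data rank $m$ appears in $V_r(S)$ when its two points are sampled and fewer than $r$ of the $m-1$ closer points are. A term of ranks $m<m'$ appears in $U_r(S)$ when its three points are sampled and fewer than $r$ of the other $m'-2$ closer points are. Therefore
$$
\mathbb EV_r(S)=p^2\,\mathbb EV_{N_r},\qquad\mathbb EU_r(S)=p^3\,\mathbb EU_{N_r}.\tag{6}
$$

*Weights.* The generating function of $N_r$ is $z^r$, where $z=ps/(1-(1-p)s)$. Since $1/(1-z)=1-p+p/(1-s)$, we have
$$f_\tau(s)=1-p+pf_\sigma(z),\qquad\sigma=p\tau-1+p.$$
With $I\sim\mathrm{Bin}(k,p)$, define
$$
\beta_k(r)=\int_{(2/p)}K_T(\tau)\,\mathbb E\pi_{I,\sigma}(r).
$$
On this contour $\Re\sigma\ge1$, $|\sigma|\le|p\tau|$ and $|K_T(\tau)|\le Ce^{4L}|\tau|^{-1}|p\tau|^{-6}$. Lemma 3 gives $\sum_rr^2|\pi_{I,\sigma}(r)|\le|p\tau|^2(I^2+2I|p\tau|^2)$, and hence
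$$
\sum_rr^2|\beta_k(r)|\le Ce^{4L}kp(1+kp).\tag{7}
$$
Comparing coefficients in $f_\tau(s)^k=\mathbb Ef_\sigma(z)^I$ gives
$$
\sum_r\beta_k(r)\Pr(N_r=m)=\nu_{k,T}(m).\tag{8}
$$
The estimator is
$$
\Phi=\frac1{nk^2}\sum_{r\ge1}\left(\frac{\beta_k(r)}{p^2}V_r(S)+\frac{\beta_{k-1}(r)}{p^3}U_r(S)\right).
$$

*Bias.* By (6) and (8),
$$nk^2\,\mathbb E\Phi=\sum_m\big(\nu_{k,T}(m)V_m+\nu_{k-1,T}(m)U_m\big).$$
Counting terms gives $|V_m-V_k|\le n|m-k|$ and
$$|U_m-U_{k-1}|\le n\big(2k|m-k+1|+|m-k+1|^2\big).$$
By (5) and the Cauchy–Schwarz inequality, the bias is at most $C/\sqrt{kT}+C/(kT)\le C/\sqrt{kT}$.

*Sensitivity.* Adding a point creates at most $r(r+1)/2$ terms of its own in $U_r(S)$. By Stone's lemma it affects at most $\gamma(r+1)$ other points, changing at most $r$ terms of each. So $U_r(S)$ changes by at most $C\gamma r^2$, and the same bound holds for $V_r(S)$. By (7), the sensitivity is $C\gamma e^{4L}(1+1/(kp))$. Finally, $1/(kp)=L/(kT)\le L$. ∎

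### 3.5 Proof of the Upper Bound in Theorem 1(a)

For bounded $R$ the claim follows from Section 3.1, so let $R$ be large. Take
$$T=C_1h,\qquad L=\tfrac1{26}\log R,\qquad p=T/L,$$
with $C_1$ a large constant. If $p>1$, read everything. Otherwise use Lemma 2 when $h=k+\log(1/\varepsilon)$, and Lemma 4 when $h=1/(k\varepsilon^2)$. The bias is at most $\varepsilon/2$, and the sensitivity is at most $C\gamma e^{5L}$.

In the first case $p\ge1/L$ and $\log(1/\varepsilon)\le T\le L$. In the second, $np\varepsilon^2\ge R/L$. Thus $np\varepsilon^2\ge Re^{-3L}$ in both. Since $\gamma^2\le25R^{1/3}$, (1) bounds the probability of an error exceeding $\varepsilon$ by
$$
2\exp(-cRe^{-13L}/\gamma^2)\le2\exp(-cR^{1/6})\le1/6 .
$$
Stopping if $|S|>6np$ adds at most $1/6$. ∎

## 4 Optimality

### 4.1 Two Laws That Subsampling Cannot Separate

The measure $\nu_{\kappa,T}$ describes what a subsample can resolve near rank $\kappa$. Its difference from a finer such measure is almost invisible to the subsample.

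**Lemma 5.** There is an absolute constant $A\ge2$ with the following property. For every integer $\kappa\ge1$ and every $T>0$, there are two laws $P_\pm$ of an integer $\theta\ge0$ such that:

1. Their means are equal and at most $C\kappa$, and $\mathbb E_\pm(\theta-\kappa)^2\le C\kappa/T$.
2. For $p\le\min\{1/4,T\}$, the two laws of $\mathrm{Bin}(\theta,p)$ are within $Ce^{-T/(6p)}$ in total variation.
3. The gap $g=|\mathbb E_+(\kappa-\theta)_+-\mathbb E_-(\kappa-\theta)_+|$ satisfies $g\ge c_1\sqrt{\kappa/T}$ if $1/\kappa\le T\le\kappa/A$, and $g\ge c_1e^{-2T}$ if $T\ge3\kappa$. Here $c_1>0$ is absolute.

*Proof.* Let $\mu=\nu_{\kappa,A^2T}-\nu_{\kappa,T}$, with positive and negative parts $\mu_\pm$. It has mass 0 and first moment 0, and $\|\mu\|_1\le C_0$ by (5). Let $P_\pm$ be $\mu_\pm/C_0$, with the missing mass placed at $\kappa$. Then $P_+-P_-=\mu/C_0$, and part 1 follows from (5).

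*Part 2.* Put $L=T/p$ and $u=\kappa p$, and let $\mu^p(j)=\sum_m\mu(m)\Pr(\mathrm{Bin}(m,p)=j)$. The kernel $K=K_{A^2T}-K_T$ is entire. For $|z|=1$, $z\ne1$,
$$
\sum_j\mu^p(j)z^j=\int_{(1/T)}K(\tau)(1-p\eta)^\kappa,\qquad\frac1\eta=\frac1{1-z}+p\tau .
$$
For $\Re\tau\ge-1/(4p)$ we have $\Re(1/\eta)\ge1/4$, so
$$
|1-p\eta|^2=1-p|\eta|^2\big(2\Re(1/\eta)-p\big)\le1-p|\eta|^2/4 .
$$
Move the contour to $\Re\tau=-1/(4p)$. There $|K(\tau)|\le Ce^{-L/4}|\tau|^{-1}|p\tau|^{-6}$ and $|\eta|\ge|1-z|/(6|p\tau|)$. The average of $|1-p\eta|^\kappa$ over the unit circle is therefore at most $C|p\tau|/\sqrt{1+u}$. Hence
$$\sup_j|\mu^p(j)|\le Ce^{-L/4}/\sqrt{1+u}.$$
Also, by (5),
$$
\sum_j|\mu^p(j)|(j-u)^2\le\sum_m|\mu(m)|\big(pm+p^2(m-\kappa)^2\big)\le Cu .
$$
Use the first bound for $|j-u|\le e^{L/12}\sqrt{1+u}$ and the second for the other $j$. This gives $\|\mu^p\|_1\le Ce^{-L/6}$.

*Part 3.* Let $\mathcal L_i$ be the Laguerre polynomials. They are orthonormal for $e^{-t}dt$ on $(0,\infty)$ and have generating function $(1-s)^{-1}e^{-ts/(1-s)}$. Integrating the product of two such generating functions gives
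$$H_\tau(i,m)=\int_0^\infty e^{-\tau t}\mathcal L_i(t)\mathcal L_m(t)e^{-t}dt.$$
For real $\tau$ let $Z\sim\pi_{\kappa,\tau}$. By (4), the sequence $m\mapsto\sum_{i<\kappa}H_\tau(i,m)$ has generating function $(1-f_\tau(s)^\kappa)/(1-s)$, so it equals $\Pr(Z>m)$. Consequently
$$
\Gamma(\tau):=\sum_m(\kappa-m)_+\pi_{\kappa,\tau}(m)=\int_0^\infty(1-e^{-\tau t})\,\varrho(dt),\qquad
\varrho(dt)=\Big(\sum_{i<\kappa}\mathcal L_i(t)\Big)^2e^{-t}dt .
$$
This identity extends analytically to $\Re\tau>0$. By (3),
$$
C_0\,g=\int\Pr(T\xi\le t<A^2T\xi)\,\varrho(dt)\ge\varrho([2T,A^2T]).\tag{9}
$$

For real $\tau$ we have $\Gamma(\tau)=\frac12\mathbb E|Z-\kappa|\le\sqrt{\kappa\tau/2}$. Taking $\tau=1/t$ gives $\varrho([t,\infty))\le2\sqrt{\kappa/t}$, and so $\int_0^{2T}t\,\varrho(dt)\le6\sqrt{\kappa T}$. For $1/\kappa\le\tau\le\kappa$, the factorial moments give
$$\mathbb E(Z-\kappa)^4\le12\kappa^2\tau^2+\kappa(24\tau^3+12\tau^2+2\tau)\le50\kappa^2\tau^2.$$
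Hölder's inequality then yields $\Gamma(\tau)\ge c\sqrt{\kappa\tau}$. If $1/\kappa\le T\le\kappa/A$, take $\tau=1/(AT)$ and split the integral for $\Gamma$ at $2T$ and $A^2T$:
$$
c\sqrt{\kappa/(AT)}\le\varrho([2T,A^2T])+(8/A)\sqrt{\kappa/T}.
$$
For a large absolute constant $A$, this and (9) prove the first bound.

The polynomial $\sum_{i<\kappa}\mathcal L_i=\mathcal L^{(1)}_{\kappa-1}$ has leading coefficient $\pm1/(\kappa-1)!$, and all its zeros lie in $(0,4\kappa)$ (Szegő, 1975, Theorem 6.31.2). Its modulus is therefore at least 1 for $t\ge5\kappa$. If $T\ge3\kappa$, then $\varrho([2T,2T+1])\ge e^{-2T-1}$, which proves the second bound. ∎

**Lemma 6.** For each $B\ge1$ there are $c_B,\varepsilon_B>0$ with the following property. Let $\kappa=\lceil k/4\rceil$ and $\varepsilon\le\varepsilon_B$. For each of the two tasks there is $T\ge\max\{c_Bh,1/k\}$ such that the laws of Lemma 5 satisfy:

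- for regression, $g\ge Bk\varepsilon$;
- for classification, $|P_+(\theta<j)-P_-(\theta<j)|\ge B\varepsilon$ for some $j\in\{1,\dots,\kappa\}$.

*Proof.* If $\log(1/\varepsilon)\ge24k$, take $T=\frac18\log(1/\varepsilon)\ge3\kappa$, so that $g\ge c_1\varepsilon^{1/4}$. Otherwise $k$ is large, because $\varepsilon_B$ is small. Then take $T=\kappa/A\ge1/\kappa$, so that $g\ge c_1\sqrt A$. In both cases $T\ge c(k+\log(1/\varepsilon))$.

For classification, the differences $e_j=P_+(\theta<j)-P_-(\theta<j)$, $1\le j\le\kappa$, sum to $\pm g$. Chebyshev's inequality gives $|e_j|\le C/(\kappa+1-j)^2$. It follows that $g\le C\max_j|e_j|^{1/2}$, so $\max_j|e_j|\ge c\sqrt\varepsilon\ge B\varepsilon$.

For regression, the first case gives $g\ge B\varepsilon\log(1/\varepsilon)\ge Bk\varepsilon$. The second case suffices when $Bk\varepsilon\le c_1\sqrt A$. When it does not, take instead $T=c_1^2\kappa/(Bk\varepsilon)^2$. This lies in $[1/\kappa,\kappa/A]$, is at least $c_B/(k\varepsilon^2)$, and gives $g\ge Bk\varepsilon$. ∎

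### 4.2 Proof of the Lower Bound in Theorem 1(a) for Large $n/k$

It suffices to work on the real line. We fix a large absolute constant $B$, then $\varepsilon_0\le\varepsilon_B$, and then a large $R_0$. Assume $R\ge R_0$.

Put $\varepsilon_*=R^{-1/4}$ for classification and $\varepsilon_*=\min\{R^{-1/4},(k\log R)^{-1/2}\}$ for regression. At $\varepsilon=\varepsilon_*$ we have $h\ge\frac14\log R$, so the claimed bound is already of order $n$. As $Q$ is non-increasing in $\varepsilon$, we may assume $\varepsilon\ge\varepsilon_*$. Take $\kappa,T,j$ from Lemma 6.

**Clusters.** A cluster consists of four groups of points.

| Group | Position | Size | Regression output | Classification output |
|---|---|---|---|---|
| left wall | $-6$ | $k+1$ | $\lambda\in\{0,1\}$ | 0 |
| probes | $0$ | $b$ | 1 | 1 |
| hidden points | $4$ | $\theta$ | $1/2$ | 1 |
| right wall | $7$ | $k+1$ | $1/2$ | 1 |

Each position is perturbed by an independent uniform variable on $[0,1/10]$, so Assumption 1 holds almost surely. Only probes incur errors. A probe sees the other probes first, then the hidden points, and then the left wall.

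For regression take $b=k+1-\kappa$. The total error of a cluster is
$$\phi(\theta)=\frac{b\,\big(\kappa\pm(\kappa-\theta)_+\big)^2}{4k^2},$$
where $\lambda$ determines the sign. Both functions are 1-Lipschitz, and their difference is $b\kappa(\kappa-\theta)_+/k^2$. For classification take $b=\lfloor k/2\rfloor+2-j$, so that $\phi(\theta)=b\,\mathbf 1\{\theta<j\}$.

In both cases $k/4\le b\le k$. With the better choice of $\lambda$ in regression, Lemma 6 gives
$$|\mathbb E_+\phi-\mathbb E_-\phi|\ge Bk\varepsilon/32.$$

**The data set.** The mean cluster size $\bar s\in[k,Ck]$ is the same under $P_+$ and $P_-$. Place $M=\lfloor n/\bar s\rfloor\in[cR,R]$ clusters at spacing 100, with independent values of $\theta$ all drawn from $P_+$ or all from $P_-$. Put $t_\pm=M\,\mathbb E_\pm\phi/n$. By the choice of $B$,
$$|t_+-t_-|\ge10\varepsilon.\tag{10}$$

Let $\Delta=C\sqrt{R(1+k/T)}$ with $C$ large. Add a fixed number of points to one wall so that the total size $n'$ has mean in $[n+\Delta,n+2\Delta]$. This changes no error. Let $D_n$ be the first $n$ points in a uniformly random order, and define it arbitrarily if $n'<n$.

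Let $\omega=1$ for regression and $\omega=k$ for classification. By Chebyshev's inequality, with probability at least $0.99$ we have $n\le n'\le n+3\Delta$, and the total error of the $n'$ points is within $\omega\Delta$ of $nt_\pm$.

By Stone's lemma, removing one point affects at most $5k$ other errors. Each changes by at most 1, and by at most $2/k$ in regression. The total error therefore changes by at most $C\omega$ per removal, and the score of $D_n$ is within $C\omega\Delta/n$ of $t_\pm$.

For classification, $T\ge ck$ gives $\omega\Delta/n\le CR^{-1/2}$. For regression, $T\ge c\min\{1,1/(k\varepsilon^2)\}$ gives $\Delta/n\le C(n^{-1/2}+\varepsilon R^{-1/2})$. Since $\varepsilon\ge\varepsilon_*$, both bounds are at most $C\varepsilon R^{-1/4}$. Thus
$$
\Pr\nolimits_\pm\big(|\mathrm{LOOCV}(k,D_n)-t_\pm|\le\varepsilon\big)\ge0.99.\tag{11}
$$

**Indistinguishability.** Let $p=\min\{1/4,\ T/(12\log R)\}$. We claim that no algorithm with at most $np/2$ reads guesses the sign with probability at least $0.6$ under both laws.

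A $p$-subsample of the $n'$ points, viewed as an unordered set of pairs, can be generated from the $M$ counts $\mathrm{Bin}(\theta,p)$ without knowing the sign. By Lemma 5, its two laws are within $CMR^{-2}\le0.01$ in total variation.

Given the $n'\ge n$ points, each read at a new index returns a uniformly random unread point, however the index was chosen. We can therefore simulate the algorithm by feeding it the subsample in random order. Since $np\ge\min\{n/4,R/(12\log R)\}$ is large, the probability that $n'<n$ or that the subsample has fewer than $np/2$ points is at most $0.02$. The simulation would thus succeed with probability at least $0.58$ under both laws. This contradicts the total variation bound and proves the claim.

By (10) and (11), an algorithm that computes the score guesses the sign with probability above $0.6$. Hence
$$Q\ge np/2\ge cn\min\{1,h/\log R\}.\qquad∎$$

### 4.3 Bounded $n/k$ and High Dimension

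We use two elementary facts. In both, the data are presented in a uniformly random order.

**(F1)** *If two data sets differ in only $m$ outputs and their scores differ by more than $2\varepsilon$, then $Q\ge n/(3m)$.* Indeed, the algorithm must read one of these outputs with probability at least $1/3$, and that probability is at most $Qm/n$.

**(F2)** *Let $m$ outputs be independent Bernoulli($\alpha$) variables, each affecting the score by at most $C/m$. Suppose two values of $\alpha\in[1/4,3/4]$, at most $C\varepsilon$ apart, give mean scores at least $5\varepsilon$ apart. If $\varepsilon\ge C'/\sqrt m$ for a large constant $C'$, then $Q\ge cn/(m\varepsilon^2)$.* Indeed, the score has variance at most $C/m$ by the Efron–Stein inequality, so the algorithm identifies $\alpha$ with probability at least $0.65$. It reads at most $Qm/n$ random outputs on average, and each contributes at most $C\varepsilon^2$ to the Kullback–Leibler divergence. Pinsker's inequality gives the bound.

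**Regression with $R<R_0$.** We need $Q\ge c\min\{n,\varepsilon^{-2}\}$. Fix tie-free inputs on a line and make all outputs Bernoulli($\alpha$). The mean score is $\alpha(1-\alpha)(1+1/k)$, and each output affects the score by at most $11/n$, by Stone's lemma. Apply (F2) with $\alpha=1/4$ and $\alpha=1/4+20\varepsilon$. Monotonicity covers $\varepsilon<C'/\sqrt n$, unless $n$ is bounded. In that case $Q\ge1$ suffices.

**Classification with $R<R_0$.** Form $\lfloor n/(k+1)\rfloor$ well-separated blocks of $k+1$ points on a line. Place the remaining points far away, with output 0. If every block has $\lfloor k/2\rfloor+1$ ones, all its points are misclassified. Changing a single 1 to 0 in each block removes at least half of these errors and creates none elsewhere. The blocks hold at least $n/2$ points, so the score falls by at least $1/4$. By (F1), $Q\ge k/3\ge cn$.

This completes Theorem 1(a), and also (b) for bounded $R$.

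**High dimension with $R\ge R_0$.** For $d\ge C\log(eR)$, Euclidean space contains at least $2R+1$ unit vectors at mutual distances at least $1.1$, as a random choice shows. Put $m=\lfloor k/2\rfloor+1$ *hubs* near the origin. Put the other points near distinct unit vectors, in groups of size $\lceil k/2\rceil$ with at most one smaller group, and give them output 0. Apart from at most $k$ exceptional points, the neighbours of every point are its group mates and all the hubs.

For classification, give all hubs output 1. Every non-exceptional point is then misclassified, and none is after one hub is changed to 0. So (F1) gives $Q\ge n/3$.

For regression, make the hub outputs Bernoulli($\alpha$). Each affects the score by at most $3/k$, and affects the contribution of the exceptional points by at most $3/n$. A non-exceptional point has mean error $(m\alpha+m(m-1)\alpha^2)/k^2$. For $\alpha\ge1/2$, the derivative of the mean score is therefore at least
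$$\tfrac14(1-1/R)-3/R\ge\tfrac18.$$
Applying (F2) with $\alpha=1/2$ and $\alpha=1/2+40\varepsilon$ gives $Q\ge cn/(k\varepsilon^2)$ for $C'/\sqrt k\le\varepsilon\le\varepsilon_0$. Monotonicity gives $Q\ge cn$ for smaller $\varepsilon$, unless $k$ is bounded. In that case apply (F1) with hub outputs all 0 and all 1. This completes the proof of Theorem 1. ∎

## 5 Selecting $k$ and the Distance Function

The failure probability in (1) is small enough for one subsample to serve all hyperparameters. A Mahalanobis distance has the form $((x-x')^\top\Sigma(x-x'))^{1/2}$, with $\Sigma$ positive definite.

**Theorem 2.** Consider regression in $\mathbb R^d$, and let $\varepsilon\le\varepsilon_0$.

(a) One subsample of expected size at most $Cn/(\varepsilon\log n)$ gives estimates that are within $\varepsilon$ of the score simultaneously for all $k<n$ and all Mahalanobis distances satisfying Assumption 1. The failure probability is at most $2n^{4d^2}\exp(-c\sqrt n/25^d)$. On success, a minimiser of the estimates minimises the full-data score to within $2\varepsilon$.

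(b) On the real line, estimating the scores of all $k$ to within $\varepsilon$ with probability $2/3$ requires $cn\min\{1,1/(\varepsilon\log n)\}$ reads, provided $\lceil1/\varepsilon\rceil<n$.

(c) There is $\varepsilon_1>0$ such that, on the real line and for large $n$, merely finding a $k$ whose score is within $\varepsilon_1$ of the minimum, with probability $2/3$, requires $cn/\log n$ reads.

*Proof.* (a) Take $T=C/\varepsilon$, $L=\frac1{26}\log n$ and $p=T/L$, and read everything if $p>1$. Use Lemma 2 for $k<1/\varepsilon$ and Lemma 4 for $k\ge1/\varepsilon$. Every bias is at most $\varepsilon/2$. Since $np\varepsilon^2\ge n/L^3\ge ne^{-3L}$, (1) shows that each estimate fails with probability at most $2\exp(-c\sqrt n/\gamma^2)$.

Scores and estimates depend on $\Sigma$ only through the neighbour orderings of $D_n$. These are determined by the signs of fewer than $n^3$ linear forms in at most $d^2$ variables. There are thus at most $n^{3d^2}$ possibilities, and a union bound finishes the proof.

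(b) Apply Theorem 1(a) with $k=\lceil1/\varepsilon\rceil$.

(c) Take the random regression data set of Section 4.2 with $k=2$, $\varepsilon=\varepsilon_0$ and size $n_0=\lfloor n/1200\rfloor$. Here $b=2$, so the 1-NN error is zero before the surplus points are removed. On the event used for (11), the total 1-NN error is therefore at most $\varepsilon_0n_0$. The total 2-NN error is within $\varepsilon_0n_0$ of $t_\pm n_0$.

Let $t=(t_++t_-)/2\le1$. Add $\lfloor2tn_0/3\rfloor$ isolated triples with relative positions $0,1,3$ and outputs $0,1,0$. Each has total error 3 for $k=1$ and $3/2$ for $k=2$. Very far away, arrange the remaining points in a row of tight triples with outputs $000,111,000,\dots$. Put the at most two spare points farther still, and perturb the added points to avoid ties.

The row has no errors for $k\le2$, so those two scores are at most $1/300$. For $k\ge3$, a row point and its neighbours either form a run of at least four consecutive row points or include the whole row. Such a run has at least a quarter of its points of each output, and the row has at least $n/2$ points. Thus at least $1/8$ of the neighbours have the opposite output, and the score is at least $1/128$.

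Finally,
$$n\big(\mathrm{LOOCV}(2,D_n)-\mathrm{LOOCV}(1,D_n)\big)$$
is within $2\varepsilon_0n_0+O(1)$ of $(t_\pm-t)n_0$, and $|t_\pm-t|\ge5\varepsilon_0$ by (10). For small $\varepsilon_1$, a near-minimiser therefore reveals the sign. By Section 4.2, this takes $cn/\log n$ reads. ∎

## 6 Discussion on the Assumptions

The logarithmic saving rests on Stone's lemma, so it needs a condition on ties as well as on the dimension. Suppose duplicates are allowed and ties are resolved by a priority stored with each pair. If all inputs coincide, the pair of highest priority is the nearest neighbour of every other pair. By (F1), computing the 1-NN score then takes $n/3$ reads, even on the line.

Our cost measure is access to data, and we make no claim of optimal running time. The constants are not optimised, and the logarithmic saving as proved appears only for very large $n/k$.

Theorem 1 places the loss of this saving at $d\asymp\log(n/k)$, but it does not describe the transition inside that window. Theorem 2 gives the cost of selecting $k$ at a fixed small accuracy, and leaves open the optimal dependence of that cost on $\varepsilon$.

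## 7 Conclusions

We found, up to absolute constants, how much of a data set must be read to compute its $k$-NN LOOCV score, in both low and high dimension. In fixed dimension and at a fixed small accuracy, regression requires order $n/(k\log(en/k))$ pairs, while classification requires order $n\min\{1,k/\log n\}$. In the same setting, order $n/\log n$ pairs are necessary to select $k$ in regression, and they suffice to select $k$ and a Mahalanobis distance together.
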